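# Higher-Order Asymptotics for Fixed Transaction Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study lifetime consumption with constant relative risk aversion in a Black–Scholes market where each trade costs a small fee $\lambda$. The frictionless value is assumed finite, and the frictionless portfolio is assumed to hold every asset. For any number of risky assets, we expand the value function up to an explicit critical order $\lambda^{p_*}$, where $p_*>1$. This remainder is sharp on an open set of parameters. For two or more risky assets, we obtain the expansion to all orders. It involves the powers $\lambda^{j/2+kp_*}$, and possibly logarithms if $2p_*$ is an integer. Apart from a single constant, all coefficients are computed by linear algebra.

## 1 Introduction

Portfolio problems with trading frictions rarely have explicit solutions, so they are often studied through expansions for small costs. For *proportional* costs, the leading correction is due to Shreve and Soner [17] and Janeček and Shreve [10]. Extensions to general utilities and several assets are given in [18, 16]. With one risky asset, the value function is even a convergent power series in the cube root of the cost. This was proved by Gerhold, Muhle-Karbe, and Schachermayer [8] for logarithmic utility and by Choi [7] for power utility.

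Less is known for *fixed* costs, because the investor's wealth does not factor out of the problem. Formal asymptotics appear in [12, 15, 1], and in [4] for fees proportional to wealth. The closest rigorous result is due to Altarovici, Muhle-Karbe, and Soner [2]. For constant relative risk aversion and $d$ risky assets, they show that
$$v^\lambda=v-\lambda^{1/2}u+o(\lambda^{1/2}),$$
where $v$ is the frictionless value function and $u$ is explicit. Later work covers combined fixed and proportional costs [3] and general tracking problems [5, 6], again at the leading order. Finite-horizon expansions for general cost structures, due to Miao and Zhang, are reported in [19]. We are not aware of an earlier convergence rate or higher-order theorem for the problem of [2].

Under the assumptions of [2], we prove the following.

- For every $d\ge1$, the expansion continues up to an error $O(\lambda^{p_*})$, where $p_*>1$ solves an explicit quadratic equation. In particular, the error in [2] is $O(\lambda)$, and its coefficient is identified. A fully specified policy is optimal up to $O(\lambda^{p_*})$.
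- For every $d\ge1$, there is an open set of parameters on which the remainder is exactly of order $\lambda^{p_*}$, with $1<p_*<9/8$. So the value function does not in general have a power series expansion in $\lambda^{1/2}$ or $\lambda^{1/4}$.
- For $d\ge2$, there is a complete asymptotic expansion in two variables. One is $\lambda^{1/2}$. The other is of order $\lambda^{p_*}$, up to a possible logarithm.

For $d=1$, we do not go beyond the critical order.

The proof has two parts. First, we write the candidate value function as an obstacle plus a multiple of a square, extending the quartic ansatz of [4, 2]. Smooth fit then holds automatically. Each correction solves a Dirichlet problem with polynomial data on an ellipsoid, which has a polynomial solution by a classical argument (cf. [11]). Comparison with sub- and supersolutions, as in [17, 10], justifies these corrections up to the critical order.

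From that order on, the formal solutions form a one-parameter family. The second part shows that the value function follows a single member of this family to all orders. It rests on a decay of oscillation, organized as a measure alternative in the tradition of Krylov and Safonov [14]. Their estimates do not apply directly, since the diffusion here is degenerate and the obstacle has no known regularity.

Section 2 presents the model and the results. Section 3 constructs the expansion, and Section 4 proves that it approximates the value function. Appendix A constructs a barrier, and Appendix B proves sharpness.

Throughout, $\mathbf 1_d=(1,\dots,1)^\top$. The letters $c,C$ denote positive constants that may change from line to line. The upper and lower semicontinuous envelopes of $f$ are $f^*$ and $f_*$.

## 2 Model and Main Results

### 2.1 Market, Trading Strategies, and Wealth Dynamics

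The model is that of [2]. A safe asset pays interest $r>0$. There are $d$ risky assets with $dS^i_t/S^i_t=\mu^i dt+(\sigma dW_t)^i$, where $\mu^i>r$ and $\Sigma=\sigma\sigma^\top$ is invertible. For safe and risky positions $(x,y)\in\mathbb R\times\mathbb R^d$, write
$$z=x+y\cdot\mathbf 1_d,\qquad \pi=y/z.$$

A strategy consists of a consumption rate $c_t\geq 0$ and trades at stopping times that increase to infinity. Between trades,
$$dX_t=(rX_t-c_t)dt,\qquad dY^i_t=Y^i_t\,dS^i_t/S^i_t.$$
A trade changes $Y$ arbitrarily and lowers total wealth by $\lambda$. Allowing simultaneous trades does not affect the value, since they can be merged. A strategy is *admissible* if, at all times, either $z\ge\lambda$ or all positions are nonnegative.

### 2.2 Preferences

Let $\beta,\gamma>0$. Set $U(c)=c^{1-\gamma}/(1-\gamma)$, or $U=\log$ if $\gamma=1$. The value function is
$$v^\lambda(x,y)=\sup\mathbb E\Big[\int_0^\infty e^{-\beta t}U(c_t)\,dt\Big],$$
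where the supremum is over admissible strategies. Put $m^\lambda(z)=\sup_\pi v^\lambda(z,\pi)$ and
$$\mathcal H\psi=\mathcal L\psi-\beta\psi+\sup_{c>0}\{U(c)-c\psi_x\},\qquad 
\mathcal L\psi=rx\psi_x+\sum_i\mu^iy^i\psi_{y^i}+\frac12\sum_{i,j}\Sigma_{ij}y^iy^j\psi_{y^iy^j}.$$
The following is the only result from [2] that our proofs use.

**Theorem 2.1** ([2, Theorem 2.1]). *On $\{z>2\lambda\}$, the function $v^\lambda$ is a discontinuous viscosity solution of $\min\{-\mathcal Hv^\lambda,\ v^\lambda-m^\lambda(z-\lambda)\}=0$. In particular, the following hold for $\psi\in C^2$.*

(V1) *If $\psi$ touches $(v^\lambda)_*$ locally from below, then $\mathcal H\psi\le0$ at the contact point.*

(V2) *If $\psi$ touches $(v^\lambda)^*$ locally from above at a point where $(v^\lambda)^*>(m^\lambda)^*(z-\lambda)$, then $\mathcal H\psi\ge0$ there.*

### 2.3 Main Results

The frictionless weights and consumption rate are
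$$\pi_m=\frac1\gamma\Sigma^{-1}(\mu-r\mathbf 1_d),\qquad c_m=\frac{\beta-(1-\gamma)(r+\gamma s/2)}{\gamma},\qquad\text{where } s=\pi_m^\top\Sigma\pi_m.$$
Let $G(\pi)=\operatorname{diag}[\pi]-\pi\pi^\top$ and $\alpha=G(\pi_m)\sigma$. As in [2], **we assume throughout that $c_m>0$ and that $\alpha$ is invertible.** The second condition says that all $d+1$ frictionless weights are nonzero. The frictionless value function $v$ satisfies
$$N(z):=zv'(z)=c_m^{-\gamma}z^{1-\gamma}.$$

Set $A=\alpha\alpha^\top$. Let $B$ be the positive definite solution of the Riccati equation of [4, 2], which in our normalization reads
$$4\operatorname{Tr}[AB]\,B+8BAB=\gamma\Sigma. \tag{2.1}$$
Explicitly, let $s_i$ be the eigenvalues of $\gamma A^{1/2}\Sigma A^{1/2}$. Then $A^{1/2}BA^{1/2}$ has the same eigenvectors, and eigenvalues $(\sqrt{\tau^2+2s_i}-\tau)/4$. Here $\tau$ is the unique positive number that equals the sum of these values.

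Define
$$\nu(p)=(1-p)c_m+pr+\frac s2\,p(1-p). \tag{2.2}$$
This quadratic is concave, with $\nu(0)=c_m>0$ and $\nu(1)=r>0$. It therefore has exactly one positive root $p_*$, and $p_*>1$. We call $p_*$ the *critical exponent*.

Section 3 constructs a number $b$, which vanishes unless $2p_*\in\mathbb N$, and three formal power series in two variables $\epsilon,\kappa$:
$$\phi=\phi_1\epsilon^2+\phi_2\epsilon^4+\dots+\kappa+\dots,\qquad \varpi=\varpi_1\epsilon^2+\dots,\qquad Q=1-\rho^\top B\rho+\epsilon Q_1(\rho)+\epsilon^2Q_2(\rho)+\dots$$
The coefficients of $\phi$ are real, those of $\varpi$ lie in $\mathbb R^d$, and those of $Q$ are polynomials in $\rho\in\mathbb R^d$. Each is obtained by solving finitely many linear equations. The first is $\phi_1=-2\operatorname{Tr}[AB]/\nu(1/2)$.

Give the monomial $\epsilon^j\kappa^k$ the *weight* $j/4+kp_*$. For an integer $n>p_*+1$ and a number $K\in\mathbb R$, keep the terms of weight at most $n$ and substitute
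$$\epsilon=\Big(\frac\lambda z\Big)^{1/4},\qquad \kappa=\Big(\frac\lambda z\Big)^{p_*}\Big(K+b\log\frac z\lambda\Big),\qquad \rho=\frac{\pi-\pi_m-\varpi}{\epsilon}.$$
With $M=v+N\phi$ and the no-trade region $\mathrm{NT}=\{\rho^\top B\rho<4,\ Q>0\}$, set
$$V^\lambda_{n,K}=M(z-\lambda)+\big(M(z)-M(z-\lambda)\big)\,Q^2\,1_{\mathrm{NT}}. \tag{2.3}$$

**Theorem 2.2 (Expansion of the Value Function).**

(i) *Let $d\ge1$. For each integer $n>p_*+1$, there is $C$ such that*
$$|v^\lambda-V^\lambda_{n,0}|\le Cz^{1-\gamma}(\lambda/z)^{p_*}\qquad\text{for all $\pi\in\mathbb R^d$ and } z\ge C\lambda.$$

(ii) *Let $d\ge2$. There is a unique number $K$, depending only on the market and preference parameters, with the following property. For each integer $n>p_*+1$, there is $C_n$ such that*
$$|v^\lambda-V^\lambda_{n,K}|\le C_nz^{1-\gamma}(\lambda/z)^{n}\qquad\text{for all $\pi\in\mathbb R^d$ and } z\ge C_n\lambda.$$

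For a fixed position away from the Merton line, the expansion takes a simpler form.

**Corollary 2.3.** *There are computable numbers $c_{jk}$, with $c_{00}=0$, $c_{10}=\phi_1$ and $c_{01}=1$, such that the following holds. For $z>0$ and $\pi\ne\pi_m$, as $\lambda\to0$,*
$$\frac{v^\lambda(x,y)-v(z)}{N(z)}=\sum_{1\le j<2p_*}c_{j0}\Big(\frac\lambda z\Big)^{j/2}+b\Big(\frac\lambda z\Big)^{p_*}\log\frac z\lambda+O(\lambda^{p_*}). \tag{2.4}$$
*If $d\ge2$, then for every $n$,*
$$\frac{v^\lambda(x,y)-v(z)}{N(z)}=\sum_{j/2+kp_*\le n}c_{jk}\Big(\frac\lambda z\Big)^{j/2+kp_*}\Big(K+b\log\frac z\lambda\Big)^k+O(\lambda^n). \tag{2.5}$$

**Theorem 2.4 (Sharpness).** *For each $d\ge1$ and $\gamma>0$, there is a nonempty open set of parameters $(r,\mu,\sigma,\beta)$ satisfying the standing assumptions on which the following holds. We have $1<p_*<9/8$, and the remainder in (2.4) is bounded below by a positive multiple of $\lambda^{p_*}$ for small $\lambda$. If $d\ge2$, then $K>0$ on this set.*

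**Theorem 2.5 (Almost Optimal Policy).** *Let $d\ge1$, let $V=V^\lambda_{n,0}$, and fix a sufficiently large constant $R$. Consider the following policy.*

- *While $z>R\lambda$, consume at rate $(V_x)^{-1/\gamma}$. Whenever the position is not in $\mathrm{NT}$, trade to the weights $\pi_m+\varpi$, evaluated at the post-trade wealth.*
- *Once $z\le R\lambda$, sell all risky assets. From then on, consume the fraction $r+\beta/\gamma$ of wealth per unit time.*

*For initial wealth $z>R\lambda$, this policy is admissible. Its expected utility is at least $v^\lambda-Cz^{1-\gamma}(\lambda/z)^{p_*}$.*

### 2.4 Interpretations and Implications

**The leading order.** Since $\nu(1/2)$ is the number $c_m(2\gamma)$ of [2], the term $N\phi_1\epsilon^2$ is the correction found there. The next term is $\phi_2\lambda v'(z)$ on the Merton line, and $(\phi_2-1)\lambda v'(z)$ off it. These differ, so $O(\lambda)$ is always the exact locally uniform error of the leading-order formula. Also, the policy of [2, Theorem 2.4] switches to an unspecified strategy at low wealth, whereas the one in Theorem 2.5 is specified throughout.

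**The critical exponent.** Let $Z$ be the frictionless optimal wealth, and let $\vartheta$ be the time at which it falls to $\lambda$. The process $e^{-\beta t}Z_t^{1-\gamma-p_*}$ is a martingale, so
$$\mathbb E[e^{-\beta\vartheta}]\,N(\lambda)=N(z)(\lambda/z)^{p_*}.$$
The term of order $\lambda^{p_*}$ thus reflects the event that the fee eventually becomes comparable to wealth. This is why the local recursion does not determine $K$. We characterize $K$ as a limit, but have no closed formula for it. We make no claim that (2.5) converges.

**One risky asset.** For $d=1$, the leading-order no-trade region has only two boundary points. Suitably rescaled, wealth at the trading times then moves on a lattice at the leading order. The mixing argument of Section 4.3 is unavailable, and we leave open whether Theorem 2.2(ii) holds for $d=1$.

## 3 Derivation of the Expansion

### 3.1 Change of Variables

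Scaling the strategies gives
$$v^\lambda(x,y)-v(z)=\lambda^{1-\gamma}\big(v^1(x/\lambda,y/\lambda)-v(z/\lambda)\big),$$
including for $\gamma=1$. The functions (2.3) scale in the same way. **From now on, $\lambda=1$ and $z\to\infty$.** In particular, $\epsilon=z^{-1/4}$.

Let $\partial=z\partial_z$ at fixed $\pi$. Put $T=\partial+1-\gamma$, so that $\partial(N\chi)=NT\chi$. Without trading or consumption, and with $G=G(\pi)$,
$$dZ/Z=(r+\gamma\pi^\top\Sigma\pi_m)\,dt+\pi^\top\sigma\,dW,\qquad d\pi=G\Sigma(\gamma\pi_m-\pi)\,dt+G\sigma\,dW.$$
Moreover, $z\partial_x=\partial-\pi\cdot\nabla_\pi$. With $\Upsilon(t)=-\int_0^t(1+\tau)^{-1/\gamma}d\tau$, it follows that
$$\begin{aligned}
\frac{\mathcal H(v+N\chi)}N={}&-\frac\gamma2(\pi-\pi_m)^\top\Sigma(\pi-\pi_m)+c_m\Upsilon(T\chi-\pi\cdot\nabla_\pi\chi)-\beta\chi\\
&+(r+\gamma\pi^\top\Sigma\pi_m)T\chi+\frac12\pi^\top\Sigma\pi\,(T^2-T)\chi\\
&+G\Sigma(\gamma\pi_m-\pi)\cdot\nabla_\pi\chi+G\Sigma\pi\cdot\nabla_\pi T\chi+\frac12\operatorname{Tr}[G\Sigma G\,D^2_\pi\chi].
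\end{aligned}\tag{3.1}$$
For $\chi=\chi(z)$ and $\pi=\pi_m$, the part of (3.1) that is linear in $\chi$ equals $-\nu(-\partial)\chi$. In particular, it multiplies $z^{-p}$ by $-\nu(p)$.

### 3.2 The Corrector Equations

For a function $F$ of wealth, write
$$F^{\rm in}=F(z)+\big(F(z)-F(z-1)\big)(Q^2-1),\qquad F^{\rm out}=F(z-1).$$
We require $Q-1$ to vanish to second order at $\rho=0$. The aim is to solve $\mathcal HM^{\rm in}=0$ in formal series.

By Taylor's formula, $M(z)-M(z-1)=N\epsilon^4\mathsf D$, where
$$\mathsf D=\sum_{j\ge1}\frac{(-\epsilon^4)^{j-1}}{j!}(T-1)\cdots(T-j+1)(1+T\phi).$$
Hence $M^{\rm in}=v+N\chi$ with $\chi=\phi+\epsilon^4\mathsf D(Q^2-1)$. On series in $\epsilon,\kappa,\rho$, the derivatives act as
$$\nabla_\pi=\epsilon^{-1}\nabla_\rho,\qquad \partial=\partial_0+\Big(\frac\rho4-\epsilon^{-1}\partial_0\varpi\Big)\cdot\nabla_\rho,\qquad \partial_0=-\frac\epsilon4\partial_\epsilon+(b\epsilon^{4p_*}-p_*\kappa)\partial_\kappa .$$
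Let $\mathcal E$ be the series obtained by inserting $\chi$ and $\pi=\pi_m+\varpi+\epsilon\rho$ into (3.1). Put $Q_0=1-\rho^\top B\rho$ and $a_0=2\operatorname{Tr}[AB]$. By (2.1),
$$\frac12\operatorname{Tr}[AD^2Q_0^2]=\frac\gamma2\rho^\top\Sigma\rho-a_0. \tag{3.2}$$

**Lemma 3.1.** *The map $q\mapsto\operatorname{Tr}[AD^2(Q_0q)]$ induces a bijection on polynomials modulo affine functions.*

*Proof.* The map preserves the space of polynomials of degree at most $k$. If $q$ lies in its kernel, then $Q_0q$ solves a homogeneous elliptic equation in the ellipsoid $\{Q_0>0\}$ and vanishes on its boundary. So $q=0$ by the maximum principle. The map is therefore bijective for each $k$, including $k=1$. ∎

**Proposition 3.2.** *There are $b,\phi,\varpi,Q$ as described in Section 2.3 for which $\mathcal E=0$. The series $\phi$ and $\varpi$ are even in $\epsilon$.*

*Proof.* Each derivative costs at most a factor $\epsilon^{-1}$. Hence $\mathcal E=\mathcal E_0+\epsilon^2\mathcal E_1$, where $\mathcal E_0=\mathcal HM/N$ and $\mathcal E_1$ is a power series. The weight-zero part of $\mathcal E_1$ is the left side of (3.2). The term $\mathcal E_0$ is quadratic in $\pi$, so it depends on $\rho$ only through $\epsilon\rho$. We can therefore write
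$$\mathcal E=\mathcal E^{(0)}+\epsilon\,\mathcal E^{(1)}\cdot\rho+\epsilon^2\mathcal E^{(2)}(\rho),$$
with three power series $\mathcal E^{(i)}$, of which $\mathcal E^{(2)}$ vanishes to second order at $\rho=0$. Their weight-zero parts vanish. For $\mathcal E^{(2)}$, this follows from (3.2).

Let $[p]$ denote the part of weight $p>0$. The operator $\partial_0$ preserves weights, so (3.1) gives
$$\begin{aligned}
\mathcal E^{(0)}_{[p]}&=-\nu(-\partial_0)\phi_{[p]}+\cdots,\\
\mathcal E^{(1)}_{[p]}&=-\gamma\Sigma\varpi_{[p]}+(\text{terms linear in }\phi_{[p]})+\cdots,\\
\mathcal E^{(2)}_{[p]}&=\Pi\operatorname{Tr}[AD^2(Q_0Q_{[p]})]+(\text{terms linear in }\phi_{[p]},\varpi_{[p]})+\cdots .
\end{aligned}\tag{3.3}$$
Here $\Pi$ removes the affine part in $\rho$. The dots involve only parts of $\phi,\varpi,Q$ of weight less than $p$.

The set of weights is discrete, so we can solve (3.3) by induction on $p$. The operations in (3.1) commute with the substitution $(\epsilon,\rho)\mapsto(-\epsilon,-\rho)$. We may therefore work with series invariant under it. In particular, $\phi$, $\varpi$, $\mathcal E^{(0)}$ and $\mathcal E^{(1)}$ are even in $\epsilon$.

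On terms of weight $p$, the operator $-\partial_0$ is $p$ times the identity plus a nilpotent map. Thus the first equation determines $\phi_{[p]}$ whenever $p\ne p_*$.

For $p=p_*$, choose $\phi_{[p_*]}=\kappa$. Terms of lower weight contain neither $\kappa$ nor $b$. So the dots in the first equation are a multiple of $\epsilon^{4p_*}$ if $2p_*\in\mathbb N$, and are zero otherwise. Since
$$\nu(-\partial_0)\kappa=-b\,\nu'(p_*)\epsilon^{4p_*},\qquad \nu'(p_*)\ne0,$$
exactly one $b$ solves that equation.

In both cases, the second equation then determines $\varpi_{[p]}$. The third determines $Q_{[p]}$, by Lemma 3.1. At weight $1/2$, the first equation reads $\nu(1/2)\phi_1=-a_0$. ∎

### 3.3 Approximate Solutions

**Definition 3.3.** Smooth functions $\phi(z),\varpi(z),Q(z,\rho)$ form an *approximate solution of order $n$* if, for large $z$ and $\rho^\top B\rho\le9$,
$$\phi=\phi_1\epsilon^2+O(\epsilon^3),\qquad\varpi=O(\epsilon^2),\qquad Q=1-\rho^\top B(z,\rho)\rho,\qquad B(z,\rho)=B+O(\epsilon), \tag{3.4}$$
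and $\mathcal HM^{\rm in}=O(Nz^{-n})$. Here $B(z,\rho)$ is symmetric, and the estimates (3.4) must persist under the derivatives $z\partial_z$ and $\nabla_\rho$.

The truncated series of Section 2.3 form an approximate solution of order $n$, locally uniformly in $K$. Indeed, the parts of $\mathcal E^{(i)}$ of weight at most $n$ still vanish after truncation. Each monomial of larger weight is $O(z^{-n})$. Taylor's theorem, applied to $\Upsilon$ and to $M(z-1)$ and its derivatives, bounds the remainders.

Given an approximate solution, put
$$\zeta=B(z,\rho)^{1/2}\rho,\qquad\text{so that}\quad Q=1-|\zeta|^2.$$
For large $z$, this is a smooth coordinate whose range contains the ball of radius $2$. We count all positions outside this chart as having $|\zeta|>2$. Then $\mathrm{NT}=\{|\zeta|<1\}$.

Let $[F]$ be the continuous function equal to $F^{\rm in}$ for $|\zeta|\le1$ and to $F^{\rm out}$ otherwise. Thus $V=[M]$. If $F$ is increasing, then
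$$F(z-1)\le[F]\le F(z),\qquad [F]\le F^{\rm in}\quad\text{for }|\zeta|\le2. \tag{3.5}$$

**Lemma 3.4.** *For large $z$ and $|\zeta|\ge1$, we have $\mathcal HM^{\rm out}\le-cN(\epsilon^2+|\pi-\pi_m|^2)$.*

*Proof.* Put $\xi=\pi-\pi_m$. By (3.1) and (3.4),
$$\mathcal HM^{\rm out}/N=-\frac\gamma2\xi^\top\Sigma\xi+a_0\epsilon^2+O(\epsilon^3+\epsilon^2|\xi|+\epsilon^2|\xi|^2).$$
By (2.1), $\frac\gamma2\Sigma=a_0B+4BAB\ge(a_0+c)B$. Finally, $|\zeta|\ge1$ implies $\xi^\top B\xi\ge\epsilon^2(1-O(\epsilon))$. ∎

## 4 Proofs

Write $w=v^1$ and $m=m^1$. We have $w\le v$. The function $m$ is nondecreasing, because additional cash can be left in the safe account. An immediate trade gives $w\ge m(z-1)$ for $z>2$. Hence
$$w_*(z,\pi)\ge m_*(z-1),\qquad w_*(z,\pi)\ge w_*(z-1,\pi')\quad\text{for all }\pi,\pi'. \tag{4.1}$$

Fix an approximate solution of order $n>p_*$. All wealth levels below are large. We first establish comparison, then reach the critical order, and finally prove the oscillation estimate needed to pass it.

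### 4.1 Comparison

Let $\Psi$ be bounded and continuous on a strip $R\le z\le R'$. Call $\Psi$ a *strict supersolution* if there is $c>0$ with the following property. At each interior point, $\Psi$ is touched locally from above by some $\psi\in C^2$ with $\mathcal H\psi\le-c(1+|\pi|^2)$.

**Lemma 4.1.** *The following hold on the strip $R\le z\le R'$, for smooth $F$.*

(i) *Let $\Psi\ge m^*(z-1)$ be a strict supersolution. If $\Psi\ge w^*$ for $z\in\{R,R'\}$, then $\Psi\ge w^*$.*

(ii) *Let $F$ be increasing and let $[F]$ be a strict supersolution. If $[F]\ge w^*$ for $z\in[R-1,R]\cup\{R'\}$, then $[F]\ge w^*$.*

(iii) *Let $\mathcal HF^{\rm in}\ge0$ for $|\zeta|\le1$. If $[F]\le w_*$ for $z\in[R-1,R]\cup\{R'\}$, then $[F]\le w_*$.*

*Proof.* (i) Let $\langle y\rangle=(1+|y|^2)^{1/2}$, and suppose the claim fails. For small $\tau>0$, the function $w^*-\Psi-\tau\langle y\rangle$ then has a positive maximum $k$ at an interior point. There $w^*>m^*(z-1)$. So (V2) gives
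$$0\le\mathcal H(\psi+\tau\langle y\rangle+k)\le\mathcal H\psi+\tau\mathcal L\langle y\rangle.$$
Since $\mathcal L\langle y\rangle\le C(1+|\pi|^2)$ on the strip, this is impossible for small $\tau$.

(ii) For small $\tau>0$, the function $\Psi=[F]+\tau z$ is a strict supersolution. Let $k$ be the supremum of $w^*-\Psi$ over $R-1\le z\le R'$, and suppose $k>0$. By (3.5), on the strip,
$$m^*(z-1)\le F(z-1)+\tau(z-1)+k\le\Psi+k-\tau .$$
Part (i) yields $w^*\le\Psi+(k-\tau)^+$, contradicting the definition of $k$. Now let $\tau\to0$.

(iii) Suppose $[F]-w_*$ has a positive maximum $k$ on the compact set $\{R-1\le z\le R',\ |\zeta|\le1\}$. Choose a maximizer with the least wealth. Then $R<z<R'$.

If $|\zeta|=1$, then $[F]=F(z-1)$. By (4.1), the point with wealth $z-1$ and $\zeta=0$ is also a maximizer, a contradiction. If $|\zeta|<1$, then $F^{\rm in}-k$ touches $w_*$ from below. This contradicts (V1), since $\mathcal H(F^{\rm in}-k)\ge\beta k>0$.

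So the claim holds for $|\zeta|\le1$. By (4.1), it extends to all positions. ∎

For $|\zeta|\le1$, let $\hat c=(V_x)^{-1/\gamma}=c_mz(1+O(\epsilon^2))$. Define the affine operator
$$\widehat{\mathcal H}\psi=\mathcal L\psi-\beta\psi+U(\hat c)-\hat c\,\psi_x\le\mathcal H\psi .$$
For a finite sum $h=\sum t_iz^{-p_i}$ with fixed exponents, write
$$\bar h=\sum|t_i|z^{-p_i},\qquad \nu[h]=\sum t_i\nu(p_i)z^{-p_i}.$$

**Lemma 4.2.** *For $|\zeta|\le1$, and uniformly in the $t_i$,*
$$\widehat{\mathcal H}(M+Nh)^{\rm in}=N\big(-\nu[h]+O(\epsilon\bar h+z^{-n})\big). \tag{4.2}$$
*There is also $C$ with the following property. On any strip where*
$$\bar h\le1/C,\qquad \nu[h]>C(\epsilon\bar h+\bar h^2+z^{-n}), \tag{4.3}$$
*the function $M+Nh$ is increasing and $[M+Nh]$ is a strict supersolution.*

*Proof.* We have $\widehat{\mathcal H}M^{\rm in}=\mathcal HM^{\rm in}=O(Nz^{-n})$. Since $\pi=\pi_m+O(\epsilon)$, the summand $Nh$ contributes $N(-\nu[h]+O(\epsilon\bar h))$. The difference $(Nh)^{\rm in}-Nh$ is of order $N\epsilon^4\bar h$, and each derivative costs at most $\epsilon^{-1}$. So it contributes $O(N\epsilon^2\bar h)$. This proves (4.2).

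For small $\bar h$, monotonicity is clear, and replacing $\widehat{\mathcal H}$ by $\mathcal H$ adds $O(N\bar h^2)$. By (3.5), $(M+Nh)^{\rm in}$ is then a suitable test function at all points with $|\zeta|\le1$.

For $|\zeta|>1$, formula (3.1) gives, with $\xi=\pi-\pi_m$,
$$\mathcal H(M+Nh)^{\rm out}=\mathcal HM^{\rm out}+N\big(-\nu[h]+O(\bar h^2+\bar h(\epsilon+|\xi|+|\xi|^2))\big).$$
Lemma 3.4 and Young's inequality complete the proof. ∎

### 4.2 Expansion up to the Critical Order

**Proposition 4.3.** *Build the policy of Theorem 2.5 from an approximate solution of order $n>p_*$, with $R$ large. This policy is admissible, and its expected utility $J$ satisfies*
$$V-CNz^{-p_*}\le J\le w\le V+CNz^{-p_*}\qquad\text{for }z>R.$$

*Proof.* Fix $\theta\in(0,1/8]$ with $p_*+\theta<n$ and $\nu(-\theta)>0$. Put $h_0=z^{-p_*}-z^{-p_*-\theta}$. Then $\nu[h_0]\ge cz^{-p_*-\theta}$.

*Step 1: admissibility.* Between trades, the feedback coefficients are smooth. Let $\vartheta$ be the first time at which wealth is at most $R$. Before $\vartheta$, the weights are bounded, so wealth without fees and consumption does not explode. Each trade costs $1$, so the trading times cannot accumulate. At $\vartheta$, wealth lies in $(R-1,R]$.

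After liquidation, wealth decays at rate $\beta/\gamma$ and remains positive. The resulting utility is bounded uniformly over liquidation levels in $[R-1,R]$.

*Step 2: lower bound.* Let $h=\Lambda h_0+\tau z^\theta$, with $\Lambda\ge1$ and $\tau>0$. Put $\Psi=[M-Nh]$. Then
$$\nu[h]\ge c(\Lambda z^{-p_*-\theta}+\tau z^\theta).$$
By (4.2), $\widehat{\mathcal H}\Psi\ge0$ in $\mathrm{NT}\cap\{z\ge R\}$, for a threshold $R$ independent of $\Lambda$ and $\tau$. Choose $\Lambda$ so large that, for $R-1\le z\le R$, the function $\Psi$ lies below the utility of liquidation.

Rebalancing leaves $\Psi$ unchanged: it equals $(M-Nh)(z-1)$ both before and after the trade. Let $\vartheta'$ be the time at which wealth reaches a large level $R'$. Because of the term $\tau z^\theta$, we have $\Psi\le0$ at that level.

Apply Itô's formula up to $\vartheta\wedge\vartheta'$. All integrands are bounded apart from the discount factor, so
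$$\Psi(x,y)\le\mathbb E\Big[\int_0^{\vartheta\wedge\vartheta'}e^{-\beta t}U(\hat c_t)\,dt+1_{\{\vartheta<\vartheta'\}}e^{-\beta\vartheta}\cdot(\text{utility of liquidation})\Big].$$
Before $\vartheta$, the process $U(\hat c_t)$ is bounded below if $\gamma\le1$, and above if $\gamma>1$. Letting $R'\to\infty$ therefore gives $\Psi\le J$. Now let $\tau\to0$.

*Step 3: upper bound.* Let $h=\Lambda h_0+\tau$, with $\Lambda=C_0R^{p_*-1/2}$. We have $|V-v|\le CNz^{-1/2}$. So a large constant $C_0$, independent of $R$, ensures that $[M+Nh]\ge v\ge w^*$ for $R-1\le z\le R$. Since $\tau>0$, the same inequality holds for all sufficiently large $z$.

For $z\ge R-2$, we have $\Lambda z^{-p_*}\le2C_0z^{-1/2}$ and $\nu[h]\ge c(\Lambda z^{-p_*-\theta}+\tau)$. Hence (4.3) holds once $R$ is large and $\tau$ is small. Lemma 4.1(ii) gives $w\le[M+Nh]$ for $z\ge R$. Let $\tau\to0$. ∎

**Remark 4.4.** The constants in this proof depend only on the bounds in Definition 3.3, on a positive lower bound for $n-p_*$, and on a compact set containing the parameters. That set may include $r=0$, since the proof never divides by $r$ or by $p_*-1$.

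**Lemma 4.5.** *Let $n>p_*+1$ and $p=n-1/2$, and let $R$ be large.*

(i) *If $w\le V-2Nz^{-p}$ for $|z-R|\le2$, then $w\le V$ for $z\ge R$.*

(ii) *If $w\ge V+2Nz^{-p}$ for $|z-R|\le2$, then $w\ge V$ for $z\ge R$.*

*Proof.* Let $h=\tau-z^{-p}$ with small $\tau>0$. Since $\nu(p)<0$, we have $\nu[h]\ge c\bar h$. By Lemma 4.2, $[M+Nh]$ is a strict supersolution, and $\mathcal H(M-Nh)^{\rm in}\ge0$ for $|\zeta|\le1$.

The hypotheses give the boundary inequalities of Lemma 4.1(ii) and (iii), respectively, on $[R-1,R]$. Proposition 4.3 gives them at all large $R'$. Apply Lemma 4.1 and let $\tau\to0$. ∎

### 4.3 Decay of Oscillation

In this section, $d\ge2$ and $n>p_*+1$. Fix a large wealth level $z_1$, and put
$$\varepsilon=z_1^{-1/4},\qquad u=N(z_1)\varepsilon^4,\qquad t=\varepsilon^{-1}\log(z/z_1),\qquad f=(w-V)/u.$$
Let $\Gamma=B^{1/2}\alpha$, and define $e\ne0$ by $\Gamma^\top e=\sigma^\top\pi_m$. In the coordinates $(t,\zeta)$, and on bounded sets, the coefficients of $\varepsilon^2\mathcal L$ differ by $O(\varepsilon)$ from those of
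$$\mathcal L_0=\frac12\sum_{i,j}(\Gamma\Gamma^\top)_{ij}(\partial_{\zeta_i}+e_i\partial_t)(\partial_{\zeta_j}+e_j\partial_t).$$
This follows from Section 3.1 and (3.4). Note that $\mathcal L_0t^2=s$. The operator $\mathcal L_0$ is elliptic only along the hyperplanes $t-e\cdot\zeta=\text{const}$. Set
$$L_0=|e|/8,\qquad L=L_0+1+2|e|.$$

**Proposition 4.6.** *There are $c,\omega_0>0$ such that the following holds for large $z_1$. Suppose that $\varepsilon^{4n-3}\le\omega\le\omega_0$, and that*
$$0\le f\le\omega\qquad\text{for }|t|\le L+1\text{ and all }\pi.$$
*Then either $f\ge c\omega$ throughout $\{|t|\le L_0/4\}$, or $f\le(1-c)\omega$ throughout that set.*

The proof uses the following barrier, which is constructed in Appendix A. Write $|\Phi|_2=|\Phi|+|D\Phi|+|D^2\Phi|$, evaluated pointwise in $(t,\zeta)$.

**Lemma 4.7.** *Let $\varepsilon$ be small and $\varepsilon^{2n}\le\eta\le1/10$. Let $I\subset[-L_0,L_0]$ have measure at least $L_0$. There is $H\in C^2([-L,L]\times\mathbb R^d)$, vanishing for $|\zeta|\ge3/2$, such that:*

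(a) $|D^kH|\le C\eta^{-k}$ *for $k=0,1,2$;*

(b) $\mathcal L_0H\ge c+\sqrt\varepsilon\,|H|_2$ *for $|\zeta|\le1$;*

(c) $H\le0$ *for $|t|=L$, and $H\le C\eta^{-2}(1-|\zeta|^2)_+^2$ if $\operatorname{dist}(t,I)\ge\eta$;*

(d) $H\ge c$ *for $|t|\le L_0$ and $|\zeta|\le1/4$.*

*The constants do not depend on $\varepsilon$, $\eta$ or $I$.*

*Proof of Proposition 4.6.* Define the rescaled obstacles
$$g_*(t)=\frac{m_*(z-1)-M(z-1)}u,\qquad g^*(t)=\frac{m^*(z-1)-M(z-1)}u.$$
Since $\sup_\pi V=M$, we have $0\le g_*\le g^*\le\omega$ for $|t|\le L$. Since $m$ is monotone, $g^*$ is the right limit of $g_*$. Also,
$$V=M(z-1)+u\hat D\,(1-|\zeta|^2)_+^2,\qquad \hat D=1+O(\varepsilon).$$

*Step 1: local comparison.* For $|t|\le L$, $|\zeta|\le2$ and $|D\Phi|\le1$, we have
$$\mathcal H(M^{\rm in}+u\Phi)=u\varepsilon^{-2}\big(\mathcal L_0\Phi+O(\varepsilon|\Phi|_2+\varepsilon^{4n-2})\big). \tag{4.4}$$
Indeed, the argument of $\Upsilon$ in (3.1) changes by only $O(\varepsilon^3|D\Phi|)$. Call $\Phi$ *strict* on a set if, on that set,
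$$|D\Phi|\le1,\qquad \mathcal L_0\Phi\ge\sqrt\varepsilon\,(|\Phi|_2+\omega).$$
Since $\varepsilon^{4n-2}\le\varepsilon\omega$, the right side of (4.4) is then positive. This gives two comparison principles.

**(L)** Let $O\subset\{|t|<L,\ |\zeta|<2\}$ be open, and let $\Phi$ be strict on $O$ and continuous on its closure. If $w_*\ge M^{\rm in}+u\Phi$ on $\partial O$, then the same holds in $O$.

This follows by applying (V1) at a negative minimum of the difference.

**(U)** Let $L'\le L$, and let $\Phi$ be $C^2$ on $\{|t|\le L'\}$ and independent of $\zeta$ for $|\zeta|\ge3/2$. Suppose that $\Phi$ is strict for $|\zeta|\le1$, that $\Phi\le0$ for $|t|=L'$, and that $|\Phi|_2$ is below a small fixed constant. If
$$\hat D(1-|\zeta|^2)_+^2+\omega-\Phi\ge g^*, \tag{4.5}$$
then $f\le\omega-\Phi$.

To see this, apply Lemma 4.1(i) to $V+u(\omega-\Phi)$. For $|\zeta|\le1$, the strict supersolution property follows from (3.5) and (4.4). For $|\zeta|>1$, the perturbation changes $\mathcal H$ by $O\big(N\varepsilon^2(1+|\pi|^2)(\omega+|\Phi|_2)\big)$. Lemma 3.4 absorbs this change.

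*Step 2: a high value of the obstacle is felt nearby.* Write $\omega=\Lambda\eta^2$, where the constant $\Lambda$ is chosen below. Let
$$E=\{t:\ |t|\le L,\ g_*(t)>\omega/2\}.$$
We claim that
$$f_*(t_1,\zeta_1)\ge\omega/64\qquad\text{if }|\zeta_1|=1,\ \ |t_1|\le L_0+\eta,\ \ \operatorname{dist}(t_1,E)<3\eta. \tag{4.6}$$
Choose $t_0\in E$ with $|t_1-t_0|<3\eta$. Put $k^2=32\operatorname{Tr}[\Gamma\Gamma^\top]/s$ and
$$O=\{0<|t-t_0|<4\eta,\ |\zeta-\zeta_1|<k\eta\}.$$
On $\overline O$, we have $\hat D(1-|\zeta|^2)^2\le C_1\eta^2$, where $C_1$ depends only on $k$. Set $\Lambda=64C_1$ and
$$\Phi=\frac\omega2\Big\{\Big(1-\frac{|t-t_0|}{4\eta}\Big)^2-\frac{|\zeta-\zeta_1|^2}{k^2\eta^2}\Big\}-C_1\eta^2 .$$
In $O$, we have $\mathcal L_0\Phi=\Lambda s/64$, $|\Phi|_2\le C$ and $|D\Phi|\le C\eta$. So $\Phi$ is strict if $\omega_0$ and $\varepsilon$ are small.

The expression in braces is at most $1$ on $\{t=t_0\}$, where $w_*\ge M(z-1)+u\omega/2$ by (4.1). It is at most $0$ on the rest of $\partial O$, where $w_*\ge M(z-1)$. Thus (L) applies. Evaluating at $(t_1,\zeta_1)$ gives
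$$f_*\ge\omega/32-C_1\eta^2=\omega/64.$$

*Step 3: the alternative.* Split $[-L_0,L_0]$ into $I_1=\{t:\operatorname{dist}(t,E)\le2\eta\}$ and its complement $I_2$. One of these has measure at least $L_0$. Let $H$ be the corresponding barrier from Lemma 4.7. Put $\Phi=\delta\eta^2H$, with a small constant $\delta>0$. By (a) and (b), $\Phi$ is strict for $|\zeta|\le1$ once $\varepsilon$ is small.

*Case 1: the set is $I_1$.* Consider the boundary of the cylinder $\{|t|<L,\ |\zeta|<1\}$. Where $|\zeta|=1$ and $\operatorname{dist}(t,I_1)<\eta$, we have $\Phi\le\omega/64\le f_*$, by (4.6). On the rest of the boundary, (c) gives $\Phi\le0\le f_*$.

By (L) and (d), $f(t,0)\ge c\omega$ for $|t|\le L_0$. So $m\ge M+cu\omega$ there. Subtracting $1$ from wealth changes $t$ by $O(\varepsilon^3)$. Therefore
$$g_*\ge c\omega\qquad\text{for }|t|\le L_0/2. \tag{4.7}$$

*Case 2: the set is $I_2$.* We check (4.5). If $\operatorname{dist}(t,I_2)<\eta$, then $\operatorname{dist}(t,E)>\eta$. Hence $g^*(t)\le\omega/2\le\omega-\Phi$. Otherwise, (c) gives $\Phi\le\hat D(1-|\zeta|^2)_+^2$, while $g^*\le\omega$. So (U) applies and yields
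$$\frac{w-M(z)}u\le\omega-\Phi-\hat D\big(1-(1-|\zeta|^2)_+^2\big).$$
Let $|t|\le L_0$. For $|\zeta|\le1/4$, the right side is at most $(1-c)\omega$, by (d). For $|\zeta|>1/4$, it is at most $C\omega-1/10<0$. Taking the supremum over $\pi$, we conclude as before that
$$g^*\le(1-c)\omega\qquad\text{for }|t|\le L_0/2. \tag{4.8}$$

*Step 4: from the obstacle to all positions.* Since $d\ge2$, there is a vector $e'$ with
$$\Gamma^\top e'\perp\Gamma^\top e,\qquad |\Gamma^\top e'|=4|\Gamma^\top e|/L_0.$$
Let $\varrho$ be a smooth cutoff, equal to $1$ for $|\zeta|\le1$ and to $0$ for $|\zeta|\ge3/2$. Define
$$\varphi=\exp\big(\varrho(\zeta)\,e'\cdot\zeta\big)\cos(4t/L_0)+\tau t^2 .$$
For a small fixed $\tau>0$, this function is negative on $\{|t|=L_0/2\}$ and bounded below by a positive constant on $\{|t|\le L_0/4\}$. It also satisfies $\mathcal L_0\varphi=\tau s$ for $|\zeta|\le1$.

Take $\Phi=\delta'\omega\varphi$, with a small constant $\delta'>0$. For small $\varepsilon$, this is strict for $|\zeta|\le1$.

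Suppose (4.7) holds. Then $f_*\ge g_*\ge c\omega$ for $|t|\le L_0/2$ and $|\zeta|\ge1$. Applying (L) on $\{|t|<L_0/2,\ |\zeta|<1\}$ gives the first alternative. If (4.8) holds, then (U) with $L'=L_0/2$ gives the second. ∎

### 4.4 Proof of the Main Results

*Proof of Theorem 2.2(i) and Theorem 2.5.* Apply Proposition 4.3 to $V_{n,0}$, and undo the scaling. ∎

*Proof of Theorem 2.2(ii).* Fix $n$ and write $V_K=V_{n,K}$.

*Step 1: dependence on $K$.* Uniformly in $\pi$, and locally uniformly in $K$,
$$\partial_KV_K=Nz^{-p_*}(1+o(1)). \tag{4.9}$$
Indeed, $\kappa$ is the term of least weight in $\phi$ that depends on $K$. The last summand of (2.3) contributes only $O(N\epsilon^3z^{-p_*})$ to the derivative.

By (4.9) and part (i), there is $K_0$ with $V_{-K_0}\le w\le V_{K_0}$ for large $z$. Restrict $K$ to $[-K_0,K_0]$. All preceding estimates are uniform on this interval. For large $R$, put
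$$\overline K(R)=\min\{K:\ w\le V_K\text{ for }z\ge R\},\qquad \underline K(R)=\max\{K:\ w\ge V_K\text{ for }z\ge R\}.$$
By (4.9), $\underline K\le\overline K$. The intervals $[\underline K(R),\overline K(R)]$ shrink as $R$ grows. Let $\Delta(R)$ denote their length.

*Step 2: contraction.* Let $z_1=R+(L+2)R^{3/4}$. We claim that, for large $R$,
$$\Delta(z_1)\le\max\{(1-c)\Delta(R),\ R^{p_*+1-n}\}. \tag{4.10}$$
We may assume that $\Delta:=\Delta(R)\ge R^{p_*+1-n}$. The window $|t|\le L+1$ around $z_1$ lies in $\{z\ge R\}$. Take $V=V_{\underline K(R)}$ in Section 4.3. By (4.9), we have $0\le f\le\omega$ in this window, with
$$\omega=(1+o(1))\,\Delta\,z_1^{1-p_*}.$$
Since $p_*>1$, we have $\omega\le\omega_0$. Also, $\omega\ge c\varepsilon^{4n-8}\ge\varepsilon^{4n-3}$. So Proposition 4.6 applies.

Note that $z_1^{1/2-n}=o(\Delta z_1^{-p_*})$. In the first alternative, (4.9) therefore gives
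$$w\ge V_{\underline K(R)+c\Delta/2}+2Nz^{1/2-n}\qquad\text{for }|z-z_1|\le2.$$
By Lemma 4.5, $\underline K(z_1)\ge\underline K(R)+c\Delta/2$. In the second alternative, the same argument gives $\overline K(z_1)\le\overline K(R)-c\Delta/2$. This proves (4.10).

*Step 3: conclusion.* At least $cR^{1/4}$ steps of (4.10) fit between $R/2$ and $R$. Hence $\Delta(R)=O(R^{p_*+1-n})$. The intervals shrink to a point $K$, and (4.9) yields
$$|w-V_{n,K}|\le CNz^{1-n}.$$
In particular,
$$K=\lim_{z\to\infty}z^{p_*}(w-V_{n,0})/N.$$
Successive truncations satisfy $V_{n+1,K}-V_{n,K}=O(Nz^{-n})$. So $K$ is unique and independent of $n$. Applying the estimate with $n+1$ in place of $n$ completes the proof. ∎

*Proof of Corollary 2.3.* For small $\lambda$, the position lies outside $\mathrm{NT}$, so $V^\lambda_{n,K}=M(z-\lambda)$. Define the coefficients by
$$\sum_{j,k} c_{jk}\epsilon^{2j}\kappa^k=\phi-\epsilon^4\mathsf D,$$
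and apply Theorem 2.2. ∎

## Appendix A. Pointwise Estimates

*Proof of Lemma 4.7.* Let $P(\zeta,\xi)$ be the Poisson kernel of $\operatorname{Tr}[\Gamma\Gamma^\top D^2]$ in the unit ball. We use the classical bounds
$$|D_\zeta^jD_\xi^iP(\zeta,\xi)|\le C|\zeta-\xi|^{1-d-i-j}, \tag{A.1}$$
where $D_\xi$ is tangential. They follow from the Green function estimates for smooth domains in [13]. By Hopf's lemma, $P\ge c$ for $|\zeta|\le1/4$.

Choose a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $I$, vanishes at distance at least $\eta$ from $I$, and satisfies $|\chi^{(k)}|\le C_k\eta^{-k}$. Let $\varrho$ be a smooth cutoff on the unit sphere, equal to $1$ for $|e\cdot\xi|\le|e|/2$ and to $0$ for $|e\cdot\xi|\ge3|e|/4$. Put
$$\mathsf h(l,\zeta)=\int_{|\xi|=1}P(\zeta,\xi)\varrho(\xi)\chi(l+e\cdot\xi)\,d\xi,\qquad H_0(t,\zeta)=\mathsf h(t-e\cdot\zeta,\zeta).$$
Then $\mathcal L_0H_0=0$ and $0\le H_0\le1$. Moreover, $H_0=\varrho(\zeta)\chi(t)$ for $|\zeta|=1$, and $H_0=0$ for $|t|=L$.

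*Derivative bounds.* With $q=1-|\zeta|^2$, we claim that
$$|D^kH_0|\le C(\eta+q)^{-k},\qquad k=0,1,2. \tag{A.2}$$
First let $q\ge\eta$. On the support of $\varrho$, there is a smooth tangential vector field $X$ with $X\cdot e=1$. An $l$-derivative of $\chi(l+e\cdot\xi)$ is a derivative along $X$. Integrating by parts on the sphere and using (A.1), we get, for $k=1,2$,
$$|D^k\mathsf h|\le C\int|\zeta-\xi|^{1-d-k}d\xi\le Cq^{-k}.$$

Now let $q\le\eta$. The function $\partial_l^i\mathsf h(l,\cdot)$ solves the same elliptic equation as $\mathsf h(l,\cdot)$. It is $O(\eta^{-i})$ by the maximum principle, and the $j$-th derivatives of its boundary data are $O(\eta^{-i-j})$. The local boundary Schauder estimate [9, Chapter 6], rescaled to balls of radius comparable to $\eta$, gives (A.2).

*Positivity.* Let $|t|\le L_0$ and $|\zeta|\le1/4$. Then $l=t-e\cdot\zeta$ satisfies $|l|\le3|e|/8$. So the set $\{\xi:l+e\cdot\xi\in I\}$ lies where $\varrho=1$. Since $d\ge2$, its surface measure is at least $c|I|$. Thus $H_0\ge4c'$ at these points, for a constant $c'>0$.

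*The barrier in the ball.* For $|\zeta|\le1$, define
$$H=H_0-\varepsilon^{1/3}\log(\eta+q)-c'(1+q).$$
Since $\eta\ge\varepsilon^{2n}$, the middle term tends to zero uniformly as $\varepsilon\to0$. So (a) and (d) hold in the ball, and $|H|_2\le C(\eta+q)^{-2}$. Furthermore,
$$\mathcal L_0H=\varepsilon^{1/3}\Big(\frac{\operatorname{Tr}[\Gamma\Gamma^\top]}{\eta+q}+\frac{2|\Gamma^\top\zeta|^2}{(\eta+q)^2}\Big)+c'\operatorname{Tr}[\Gamma\Gamma^\top]\ge\frac{c\,\varepsilon^{1/3}}{(\eta+q)^2}+c .$$
This proves (b).

We have $H\le-c'/2$ for $|t|=L$. The same holds for $|\zeta|=1$ and $\operatorname{dist}(t,I)\ge\eta$. For such $t$, (a) gives
$$H\le-c'/2+Cq/\eta\le C'q^2/\eta^2$$
throughout the ball. This proves (c) in the ball.

*Extension.* For $|\xi|=1$ and $0\le\tau\le\eta$, set
$$H(t,(1+\tau)\xi)=6H(t,(1-\tau)\xi)-8H(t,(1-2\tau)\xi)+3H(t,(1-3\tau)\xi).$$
This extension is $C^2$ and satisfies (a). For the values of $t$ that occur in (c), it is therefore negative when $\tau\le c''\eta$, for a small constant $c''$. Multiply it by a radial cutoff that falls from $1$ to $0$ over this layer. All four properties are preserved. ∎

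## Appendix B. Proof of Theorem 2.4

We show that $\phi_2\to-\infty$ as $r\downarrow0$, while $w-v$ obeys bounds that are uniform in $r$. The term of order $z^{-p_*}$ must then compensate.

*Step 1: the coefficient $\phi_2$.* Parametrize the model by $(r,c_m,\pi_m,\sigma)$. In (3.3), the coefficients $\phi_1,\varpi_1,Q_1,Q_2$ and the product $r\phi_2=\nu(1)\phi_2$ extend continuously to $r=0$. We look for parameters at which this product is negative.

Choose $\pi_m$ with positive entries whose sum is less than $1$. Then $G=G(\pi_m)$ is positive definite. Set
$$\Sigma=2\sqrt{(d+2)/\gamma}\;G^{-1}.$$
The excess returns $\gamma\Sigma\pi_m$ are positive, because $G^{-1}\pi_m=\mathbf 1_d/(1-\pi_m\cdot\mathbf 1_d)$. Also, $\gamma\Sigma=4(d+2)A^{-1}$, so $B=A^{-1}$.

Use the coordinate $\xi=B^{1/2}\rho$, and put $\mathsf m=B^{1/2}\pi_m$. Then $Q_0=1-|\xi|^2$, and $\operatorname{Tr}[AD^2]$ becomes the Laplacian $\Delta$.

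Let $c_m\to\infty$ with $r$ bounded. Then $\beta=\gamma c_m+O(1)$ and $\phi_1=O(1/c_m)$. The dominant perturbation in (3.1) is the drift $c_m\pi_m\cdot\nabla_\pi$. The recursion therefore gives
$$Q_1=c_mq_1+O(1),\quad B^{1/2}\varpi_1=c_m\mathsf o+O(1),\quad Q_2=c_m^2q_2+O(c_m),\quad r\phi_2=c_m^2\varsigma+O(c_m).$$
Here $q_1,q_2$ vanish to second order at $0$. The coefficients of $\epsilon^3c_m$ and $\epsilon^4c_m^2$ in $\mathcal E=0$ read
$$\Delta(Q_0q_1)+\mathsf m\cdot\nabla Q_0^2=4(d+2)\,\mathsf o\cdot\xi, \tag{B.1}$$
$$\Delta\big(Q_0q_2+\tfrac12q_1^2\big)+2\,\mathsf m\cdot\nabla(Q_0q_1)=2(d+2)|\mathsf o|^2+\varsigma. \tag{B.2}$$
Since $\Delta(|\xi|^j\,\mathsf m\cdot\xi)=j(j+d)|\xi|^{j-2}\,\mathsf m\cdot\xi$, the solution of (B.1) is
$$q_1=\frac{|\xi|^2\,\mathsf m\cdot\xi}{d+4},\qquad \mathsf o=-\frac{(d+6)\,\mathsf m}{2(d+2)(d+4)}.$$

Now average (B.2) over spheres centered at $0$. The average of $q_1^2$ is $|\mathsf m|^2|\xi|^6/(d(d+4)^2)$. The average of $\mathsf m\cdot\nabla(Q_0q_1)$ is
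$$\frac{|\mathsf m|^2}{d(d+4)}\,\Delta\Big(\frac{|\xi|^4}4-\frac{|\xi|^6}6\Big).$$
The function $Q_0q_2$ vanishes at the origin and on the unit sphere. Integrating the radial equation from $0$ to $1$ therefore yields
$$2(d+2)|\mathsf o|^2+\varsigma=|\mathsf m|^2\Big(\frac1{(d+4)^2}+\frac1{3(d+4)}\Big).$$
Consequently,
$$\varsigma=-\frac{(d+8)(d+10)}{6(d+2)(d+4)^2}\,|\mathsf m|^2<0.$$

Fix a large $c_m$. By continuity, there are a compact neighborhood of $(c_m,\pi_m,\sigma)$ and a number $r_0>0$ such that
$$-C\le r\phi_2\le-c$$
on that neighborhood, for $0<r\le r_0$. The standing assumptions hold there. After decreasing $r_0$, we also have $p_*<9/8$ and $p_*-1\le Cr$.

*Step 2: an approximate solution that is uniform in $r$.* On this parameter set, take
$$\phi=\phi_1z^{-1/2}+\psi,\qquad \psi=\phi_2(z^{-1}-z^{-p_*}),\qquad \varpi=\varpi_1\epsilon^2,\qquad Q=Q_0+\epsilon Q_1+\epsilon^2Q_2 .$$
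The product $|\phi_2|(p_*-1)$ is bounded. So $\psi$ and its $\partial$-derivatives are $O(z^{-1}\log z)$, uniformly in $r$.

The function $\psi$ enters (3.1) through $-\nu(-\partial)\psi=-r\phi_2z^{-1}$, up to an error $O(\epsilon z^{-1}\log z)$. Thus all terms through order $\epsilon^4$ cancel as in Proposition 3.2, and
$$\mathcal HM^{\rm in}=O(Nz^{-5/4}\log z).$$
We have obtained an approximate solution of order $6/5$, with bounds uniform in $r$. By Proposition 4.3 and Remark 4.4,
$$|w-V|\le C_2Nz^{-p_*}$$
for large $z$, where $C_2$ does not depend on $r$.

*Step 3: conclusion.* For fixed $\pi\ne\pi_m$ and large $z$,
$$V=M(z-1)=v+N\big(\phi_1z^{-1/2}+(\phi_2-1)z^{-1}-\phi_2z^{-p_*}+O(z^{-3/2})\big).$$
Here $b=0$, $c_{10}=\phi_1$ and $c_{20}=\phi_2-1$. The remainder in (2.4) is therefore at least
$$(-\phi_2-C_2-o(1))\,z^{-p_*}\ge(c/r-C_2-o(1))\,z^{-p_*}.$$
The coefficient is positive for all sufficiently small $r$, uniformly on the chosen neighborhood. This gives the required open set. For $d\ge2$, comparison with (2.5) shows that $K\ge c/r-C_2>0$. ∎
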